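# CLASSIFYING SUBSPACES OF ANY DIMENSION WITH WIDE RELU NETWORKS: GRADIENT FLOW LEARNS THE NORMAL PROJECTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When two classes lie on linear subspaces, the natural features are the distances to those subspaces. Two-layer ReLU networks are known to learn them for two lines and for two hyperplanes, where there is a single principal angle. We treat any two subspaces of equal dimension, with arbitrary principal angles and arbitrary intersection. For infinite width, isotropic initialization at any scale, and mirrored class distributions such as standard Gaussians, we prove that gradient flow drives the loss to zero. The normalized Gram matrices of the positive and negative neurons converge to the orthogonal projectors onto the two normal spaces, so the hidden layer computes both distances exactly in the limit. No convergence hypothesis is needed. With $r$ nonzero principal angles, the output approximates each distance with relative mean squared error at most $(\pi-3)/(2r+1)$, and it is exact for two arbitrary planes. We also show that two conclusions of the one-angle theory fail in higher dimension: early alignment finds only one of the $r$ normals, and a narrow, perfectly aligned network can depart and never realign.

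## 1 INTRODUCTION

A union of linear subspaces is a standard model for structured data (Vidal, 2011). It is also a useful test for theories of feature learning, because the right features are known in advance. The nearest-subspace classifier compares $\operatorname{dist}(x,S_-)$ with $\operatorname{dist}(x,S_+)$, and one can ask whether training discovers these two functions.

Anonymous (2026) answers this question for two lines and two hyperplanes. From small initialization, neurons align with a normal of the opposite class, may depart from it, and eventually realign. Both geometries have one nonzero principal angle. Each distance is then a sum of two ReLUs, and the late dynamics take place in a plane. That paper leaves intermediate dimensions open and asks when early features agree with final ones.

With $r\ge2$ principal angles, alignment no longer settles the question. The normals to a subspace form an $r$-dimensional space, and a network can be perfectly aligned while using only one direction in it. To measure distance, it must give all these directions equal weight, although the data favor those with large angles or large variance. We show that training does this.

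> *In a wide network trained on two mirrored classes, no neuron ever moves away from its normal space, and all normal directions eventually gain squared weight at the same rate. The first layer therefore learns the **orthogonal projectors** that define the nearest-subspace classifier, whatever the principal angles.*

Our contributions are:

1. We prove fitting and convergence to the normal projectors for every pair of subspaces of equal dimension. The result allows shared nuisance variables and hidden biases. It transfers to gradient descent with large finite width and sample size.
2. We bound the discrepancy between the output and the nearest-subspace classifier. For disjoint subspaces we also prove finite-time alignment and the sharp loss rate, and we identify the output exactly for planes.
3. We show that early and final features differ, and that realignment can fail at finite width.

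**Notation.** We write $\Pi_V$ for the orthogonal projection onto $V$, $\widehat h=h/\|h\|$, and $d\omega$ for the uniform probability measure on $\mathbb S^{r-1}$. A function on $\mathbb R^r$ is *unconditional* if it is even in each coordinate. If it is also convex, it is nondecreasing in the absolute value of each coordinate. Positive constants $c,C$ and implied constants depend only on the data model and the initialization scale.

## 2 SETUP AND DATA GEOMETRY

**Data model.** Let $S_+\ne S_-$ be subspaces of $\mathbb R^d$ of equal dimension. Put $K=S_+\cap S_-$ and $r=\dim S_\pm-\dim K$. For $y\in\{+,-\}$, choose orthonormal principal vectors $u_{y,1},\dots,u_{y,r}$ in $S_y\cap K^\perp$, so that
$$u_{+,i}\cdot u_{-,j}=\delta_{ij}\cos\theta_i,\qquad \pi/2\ge\theta_1\ge\dots\ge\theta_r>0 .$$
The *principal planes* $\operatorname{span}\{u_{+,i},u_{-,i}\}$ are mutually orthogonal. Let $U$ be their sum. The *normal space* $N_y=U\cap S_y^\perp$ has the orthonormal basis
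$$n_{y,i}=(u_{-y,i}-\cos\theta_i\,u_{y,i})/\sin\theta_i .$$
Set $\pi_yx=(x\cdot n_{y,i})_{i\le r}$. Then $\operatorname{dist}(x,S_y)=\|\pi_yx\|$ for $x\in S_++S_-$. We also use
$$\Gamma=\operatorname{diag}(\cos\theta_i),\qquad D=\operatorname{diag}(\sin\theta_i),\qquad \gamma=\cos\theta_r<1 .$$

**Assumption 1** (Mirrored classes). *The label $Y$ is a fair sign and*
$$X=\Xi+\sum_{i=1}^rZ_i\,u_{Y,i},$$
*where $(\Xi,Z)\in U^\perp\times\mathbb R^r$ is independent of $Y$ and $\mathbb Ee^{c\|\Xi\|^2}<\infty$. Given $\Xi=\xi$, the vector $Z$ has density $e^{-V(\xi,z)}$. The function $V$ is $C^1$ and unconditional in $z$, and*
$$\|\nabla_zV\|\le C(1+\|z\|),\qquad z\cdot\nabla_zV\ge c\|z\|^2-C .$$

Integrating along rays and using the normalization of the density gives
$$ce^{-C\|z\|^2}\le e^{-V(\xi,z)}\le Ce^{-c\|z\|^2}.\tag{1}$$

Standard Gaussians on $S_+$ and $S_-$ satisfy the assumption, with $\Xi\in K$. The vector $Z$ may also be a Gaussian with any nondegenerate diagonal covariance, or an unconditional finite Gaussian mixture. No symmetry is required of $\Xi$. It may leave $K$, and so can model shared noise or a constant coordinate that supplies hidden biases. Unequal class priors reduce to this case if the loss is class-weighted.

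**Network and training dynamics.** Let $\sigma(z)=\max(z,0)$ and
$$f(x)=\frac2m\sum_{j=1}^mv_j\sigma(w_j\cdot x),\qquad \mathcal L=\mathbb Ee^{-Yf(X)},\qquad R_y(w)=\mathbb E\big[e^{-yf(X)}\sigma(w\cdot X)\mid Y=y\big].$$
For fixed $f$, each $R_y$ is sublinear, that is, convex and positively homogeneous. Under Clarke gradient flow with time accelerated by $m$, every neuron satisfies
$$\dot w\in v\big(\partial R_+(w)-\partial R_-(w)\big),\qquad \dot v=R_+(w)-R_-(w).\tag{2}$$
We initialize $w$ uniformly on the sphere of radius $\varepsilon$ and take $v=\pm\varepsilon$ with an independent fair sign. The scale $\varepsilon>0$ is arbitrary.

At infinite width, a *trajectory* is a random path $(w_t,v_t)$ with this initial law and locally bounded second moments that solves (2) almost surely, with $f_t(x)=2\,\mathbf E[v_t\sigma(w_t\cdot x)]$. Here $\mathbf E$ averages over neurons, and $\mathbf E_y$ averages over those of initial sign $y$. Euler's identity shows that $v^2-\|w\|^2$ is conserved. By Gronwall's inequality, $\rho=\|w\|$ is uniformly bounded above and away from zero on bounded time intervals. Hence $v=y\rho$ throughout.

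**Symmetry.** Let $J_i$ negate the $i$th principal plane and fix its orthogonal complement. Let $M$ be the orthogonal map that exchanges $u_{+,i}$ with $u_{-,i}$ for all $i$ and fixes $U^\perp$. A trajectory is *symmetric* if its law is invariant under
$$(w,v)\mapsto(J_iw,v)\qquad\text{and}\qquad(w,v)\mapsto(Mw,-v).$$
We do not assume that (2) has a unique solution. Symmetric trajectories exist, and every vanishing-step limit of infinite-width gradient descent is one (Lemma A.1). The algorithm needs no knowledge of the subspaces.

## 3 MAIN RESULTS

Define the Gram matrices and the *loss clock*
$$G_y(t)=\mathbf E_y[w_tw_t^\top],\qquad \tau(t)=1+2\int_0^t\mathcal L(t')\,dt',$$
and put $\alpha_r=\frac r2\int|\omega_1|\,d\omega$.

**Theorem 3.1.** *Under Assumption 1, for every $\varepsilon>0$, every symmetric trajectory satisfies the following.*

1. ***(No departure.)*** *For almost every neuron of sign $y$, $\operatorname{dist}(w_t,N_{-y})$ is nonincreasing.*
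2. ***(Fitting.)*** *$\tau(t)\ge ct^{1/(r+1)}$ and $\mathcal L=O(\tau^{-r/2})$.*
3. ***(Normal projectors.)*** *For both signs,*
$$G_y(t)=\tau\,\Pi_{N_{-y}}+O(\tau^{3/4}).$$
*Moreover, for $x\in S_++S_-$,*
$$\mathbf E_y\,\sigma(w_t\cdot x)^2=\tfrac\tau2\operatorname{dist}(x,S_{-y})^2+O(\tau^{3/4}\|x\|^2).$$
4. ***(Output.)*** *For large $t$ there are norms $\nu_t$ on $\mathbb R^r$ with $\int\nu_t\,d\omega=1$ such that*
$$\frac{f_t(x)}{\alpha_r\tau}=\nu_t(\pi_-x)-\nu_t(\pi_+x)+O(\tau^{-1/4}\|x\|),\qquad \limsup_{t\to\infty}\int(\nu_t-1)^2d\omega\le\frac{\pi-3}{2r+1}.$$

By part 3, comparing the mean squared activations of the two groups of neurons converges to the nearest-subspace rule. The limit does not depend on the within-class distribution or on $\varepsilon$. Part 4 says that the trained readout applies the same rule with a nearly Euclidean norm. For $r=1$ this norm is exactly Euclidean.

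**Theorem 3.2.** *Assume in addition that $K=\{0\}$ and $\Xi=0$.*

1. ***(Finite-time alignment.)*** *There is $T<\infty$ such that almost every neuron of sign $y$ has $\Pi_Uw_t\in N_{-y}$ for all $t\ge T$. The component $\Pi_{U^\perp}w_t$ is constant.*
2. ***(Sharp rates.)*** *$\tau=\Theta(t^{1/(r+1)})$ and $\mathcal L=\Theta(t^{-r/(r+1)})$.*
3. ***(Exact output.)*** *If $r\le2$, then, locally uniformly on $S_++S_-$,*
$$\frac{f_t(x)}{\alpha_r\tau}\longrightarrow\operatorname{dist}(x,S_-)-\operatorname{dist}(x,S_+).$$
*For $r\ge3$, the same holds whenever $f_t/\tau$ converges to some limit, uniformly on the unit sphere, at rate $O(1/\log t)$.*

The next theorem marks the limits of the one-angle picture. For $r\ge2$ put
$$\kappa_r=\sqrt2\,\frac{r-1}r\sum_{j=r-1}^{2r-2}\frac1j .$$
Then $\kappa_6<0.997$, and $\kappa_r\to\sqrt2\log2\approx\cos11.4^\circ$.

**Theorem 3.3.** *Let the classes be standard Gaussians on disjoint subspaces of dimension $r\ge2$.*

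1. ***(Early features have rank one.)*** *If $\theta_1>\theta_2$, then along symmetric trajectories*
$$\lim_{t\to\infty}\limsup_{\varepsilon\to0}\left\|\frac{G_y(t)}{\operatorname{tr}G_y(t)}-n_{-y,1}n_{-y,1}^\top\right\|=0 .$$
2. ***(Realignment can fail at finite width.)*** *Suppose all principal angles equal $\theta$ and $\cos\theta>\kappa_r$. There is a balanced network of width $2r^2$ whose neurons of sign $y$ form a tight frame of $N_{-y}$, and a Clarke trajectory from it, such that*
$$\limsup_{t\to\infty}\max_j\operatorname{dist}\big(\widehat w_j,N_{-\operatorname{sign}v_j}\big)>0 .$$

**Corollary 3.4** (Gradient descent). *Let Assumption 1 hold and fix $\delta>0$. For every sufficiently large $T$ there is $\eta_0>0$ such that the following holds for every $k$ and Lebesgue-almost every $(\eta_1,\dots,\eta_k)\in(0,\eta_0)^k$ with $T\le\sum\eta_l\le T+1$.*

*Initialize $m$ neurons independently and run gradient descent on $n$ samples with steps $m\eta_l$. With probability tending to one as $m,n\to\infty$, the last iterate has population loss at most $\delta$, and its empirical Gram matrices satisfy $\|rG_y/\operatorname{tr}G_y-\Pi_{N_{-y}}\|\le\delta$.*

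**Connections with prior work.** The closest work is Anonymous (2026), which treats $r=1$. It allows finite width and some imbalance between the classes, so our results do not contain it. Our per-plane monotonicity is a relative of its cone invariance, and the functional in Appendix B extends its tail objective. Other explicit alignment analyses use orthogonality or separation conditions (Phuong & Lampert, 2021; Boursier et al., 2022; Min et al., 2024), or XOR data (Glasgow, 2024). Xu et al. (2025) study separation of subspaces by a random, untrained layer.

Margin theory for homogeneous networks (Lyu & Li, 2020) does not apply, because our classes have zero margin. The global optimality theorems for wide networks of Chizat & Bach (2018; 2020) and Petit et al. (2026) assume that the flow converges. Theorem 3.1 makes no such assumption. We use the escape argument of Chizat and Bach in Lemma B.3. Hajjar & Chizat (2022) study how wide networks inherit symmetries of the data.

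## 4 PHASE I: ALIGNMENT WITHOUT DEPARTURE

By symmetry it suffices to follow positive neurons. Write
$$\beta=\Pi_{U^\perp}w,\qquad a_i=w\cdot u_{+,i},\qquad b_i=w\cdot u_{-,i},\qquad h=\pi_-w .$$
Then $(\beta,b,h)$ are orthonormal coordinates, $a=Dh+\Gamma b$, and $\operatorname{dist}(w,N_-)=\|(\beta,b)\|$.

Symmetry gives $f\circ J_i=f$ and $f\circ M=-f$. Both classes therefore have the same margin $Yf(X)=g(\Xi,Z)$, where
$$g(\xi,z)=\mathbf E_+\rho\,\big[\sigma(\beta\cdot\xi+a\cdot z)-\sigma(\beta\cdot\xi+b\cdot z)\big].$$
The two forces come from one function,
$$R(\beta,a)=\mathbb E\big[e^{-g(\Xi,Z)}\sigma(\beta\cdot\Xi+a\cdot Z)\big],\qquad R_+(w)=R(\beta,a),\quad R_-(w)=R(\beta,b).$$
It is sublinear, and unconditional in its second argument. Equation (2) becomes
$$\dot\beta=\rho(p_0-q_0),\qquad\dot a=\rho(p-\Gamma q),\qquad\dot b=\rho(\Gamma p-q),\qquad\dot h=\rho Dp,\tag{3}$$
with $(p_0,p)\in\partial R(\beta,a)$ and $(q_0,q)\in\partial R(\beta,b)$.

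The opposite class pushes a neuron toward its normal space with strength $R(\beta,b)$. Its own class pulls it away with strength at most $R(\beta,\Gamma b)$. Since $\Gamma$ shrinks every coordinate, the push is never weaker, however anisotropic the residuals become (Lemma A.2).

## 5 PHASE II: FITTING AND EQUAL GROWTH OF THE NORMALS

Let $\langle\cdot\rangle=\mathbb E[\,\cdot\;e^{-g}]/\mathcal L$ denote the residual-weighted average. Let $Q_i=\mathbf E_+(h_i^2+b_i^2)$ be the squared weight in the $i$th principal plane. The central identity is
$$\frac{dQ_i}{d\tau}=\langle Z_i\,\partial_ig\rangle=1-\langle Z_i\,\partial_iV\rangle,\tag{4}$$
where derivatives of $g$ and $V$ are taken in $z$.

The principal angles do not appear in (4). If the residual concentrates near $Z=0$, the last term vanishes and every $Q_i$ grows at unit speed. The components outside the normal space stay bounded, so this growth must take place along the normals.

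To prove concentration, we first show that each $Q_i$ grows at least like $\tau$ divided by a power of $\log\tau$, whatever the other planes do. This already forces the residual to concentrate, and (4) then gives the exact rate.

## 6 CONCLUSION AND DISCUSSION

Wide ReLU networks trained on mirrored classes learn the distances to both subspaces, in any common dimension and at any principal angles.

**Early versus final features.** Small initialization selects the normal with the largest principal angle, while long training weights all normals equally. Freezing directions after early alignment would therefore discard $r-1$ of the $r$ normals.

**The role of width.** Departure does not occur for mirrored classes at infinite width. At finite width the two groups of neurons can take different shapes, and Theorem 3.3 shows that this alone can prevent realignment.

**Limitations.** The two classes must have the same law in principal coordinates, which excludes unequal dimensions. Corollary 3.4 gives no explicit width or sample size. For $r\ge3$ we identify the Gram matrices and mean squared activations exactly, but we prove exact convergence of the output only under the rate condition of Theorem 3.2.

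## A RESULTS AND PROOFS FOR THE GENERAL MODEL

### A.1 Existence of symmetric trajectories

Infinite-width gradient descent is the Euler scheme for (2), with the convention $\sigma'(0)=0$.

**Lemma A.1.** *As the largest step tends to zero, the laws of the interpolated Euler paths are precompact for locally uniform convergence. Every limit is a symmetric trajectory.*

*Proof.* The update commutes with the symmetries, so each discrete path law is invariant.

Let $E_l=\mathbf E(\|w\|^2+v^2)$ after $l$ steps. Since $\mathbf E[v(R_+-R_-)]=\mathbb E[Yfe^{-Yf}]\le1/e$, we have
$$E_l\le E_{l-1}+2\eta_l+C(E_{l-1})\eta_l^2,$$
with $C(\cdot)$ locally bounded. For small steps, $E_l$ is therefore bounded on each bounded time interval. On such an interval $|f(x)|\le C\|x\|$, all subgradients are bounded, and the paths are uniformly bounded and Lipschitz. This gives precompactness.

Along a convergent subsequence, realize the paths so that they converge almost surely. Then $f$ converges uniformly on the unit sphere, locally uniformly in time. The right side of (2) is upper semicontinuous in $(w,v,f)$ and has compact convex values. Uniform limits of approximate solutions of such an inclusion are solutions (Aubin & Cellina, 1984, Section 1.4). ∎

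### A.2 Two monotone quantities

**Lemma A.2.** *Along any solution of (3) with $R$ sublinear and unconditional in its second argument, $\|(\beta,b)\|$ is nonincreasing. Moreover, almost everywhere,*
$$\frac d{dt}\big(|a_i|-|b_i|\big)\ge(1-\gamma)\rho\,\big(|p_i|+|q_i|\big).\tag{5}$$

*Proof.* A subgradient of $R$, viewed as a linear function, lies below $R$ and agrees with it at its base point. Hence
$$\frac12\frac d{dt}\|(\beta,b)\|^2=\rho\big[(p_0,p)\cdot(\beta,\Gamma b)-R(\beta,b)\big]\le\rho\big[R(\beta,\Gamma b)-R(\beta,b)\big]\le0.\tag{6}$$

Unconditionality gives $a_ip_i\ge0$ and $b_iq_i\ge0$. Where $a_i\ne0$ and where $b_i\neq0$, respectively, it follows that
$$\frac d{dt}|a_i|\ge\rho(|p_i|-\cos\theta_i|q_i|),\qquad\frac d{dt}|b_i|\le\rho(\cos\theta_i|p_i|-|q_i|).$$
Almost everywhere on $\{a_i=0\}$ we have $\dot a_i=0$, so $p_i=\cos\theta_i\,q_i$ and the first inequality still holds. The same argument applies to the second on $\{b_i=0\}$. Subtracting proves (5). ∎

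This proves part 1 of Theorem 3.1. We record three consequences:
$$\|(\beta,b)\|\le\varepsilon,\qquad|a_i(t)|\ge|a_i(0)|-|b_i(0)|,\qquad\int_0^t\rho|q_i|\le\frac{|a_i(t)|+\varepsilon}{1-\gamma}.\tag{7}$$

### A.3 The growth identity and residual moments

Write $g=F-H$, where
$$F(\xi,z)=\mathbf E_+\rho\,[\sigma(\beta\cdot\xi+a\cdot z)-\sigma(\beta\cdot\xi)]$$
and $H$ is the same expression with $b$ in place of $a$. Both functions are convex and unconditional in $z$ and vanish at $z=0$. Let $z^{(i)}$ be $z$ with its $i$th coordinate set to zero. Then, almost everywhere,
$$0\le F\le z\cdot\nabla F,\qquad z_i\partial_iF\ge F(\xi,z)-F(\xi,z^{(i)})\ge0,\tag{8}$$
and likewise for $H$. Averaging over the symmetry $J_i$ gives
$$F(\xi,z)\ge F(\xi,z_ie_i)=\tfrac12\mathbf E_+\rho\,\big(|a_iz_i|-|\beta\cdot\xi|\big)_+.\tag{9}$$

We now prove (4). By (3),
$$\frac d{dt}(h_i^2+b_i^2)=2\rho(a_ip_i-b_iq_i).$$
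If $a_i\ne0$, the preactivation $\beta\cdot\Xi+a\cdot Z$ is nonzero almost surely, so $R$ is differentiable at $(\beta,a)$. The same holds for $b$. Fubini's theorem then gives
$$\mathbf E_+\rho a_ip_i=\mathcal L\langle Z_i\partial_iF\rangle,\qquad\mathbf E_+\rho b_iq_i=\mathcal L\langle Z_i\partial_iH\rangle.\tag{10}$$
Since $\dot\tau=2\mathcal L$, this is the first equality in (4). The second follows from $\int\partial_i(z_ie^{-g-V})\,dz=0$.

In the rest of this appendix, a prime denotes $d/d\tau$. Put
$$Q=\mathbf E_+\rho^2,\qquad\Delta=\langle Z\cdot\nabla H\rangle\ge0,\qquad\ell=\log(e\tau).$$

**Lemma A.3.** *We have $Q\le C\tau$, $\mathcal L\ge c\tau^{-r}$, $\tau\ge ct^{1/(r+1)}$, and $\int_1^\tau\Delta\le C\sqrt\tau$. Moreover,*
$$\langle H\rangle\le\Delta,\qquad\langle F\rangle+\langle\|Z\|^2\rangle\le C(1+\Delta),\qquad\langle\|\Xi\|^2\rangle\le C(\ell+\Delta),\tag{11}$$
*and for every $A\ge1$,*
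$$|Q_i'-1|\le C\big(A\langle|Z_i|\rangle+A^{-2}+\Delta\big).\tag{12}$$

*Proof.* **Growth bounds.** Summing (4) gives $\sum_iQ_i'=r-\langle Z\cdot\nabla V\rangle\le C$. Thus $Q\le\varepsilon^2+\sum_iQ_i\le C\tau$. Since $g\le Q\|z\|$, (1) gives $\mathcal L\ge c\tau^{-r}$. Integrating $\dot\tau=2\mathcal L$ gives the lower bound on $\tau$. By (10) and (7),
$$\int_1^\tau\Delta=2\sum_i\mathbf E_+\int_0^t\rho\,b_iq_i\le C(1+\sqrt Q)\le C\sqrt\tau .$$

**Moments.** The sum of (4) also reads
$$\langle Z\cdot\nabla F\rangle+\langle Z\cdot\nabla V\rangle=r+\Delta .$$
Together with (8), this proves the first two bounds in (11). For the third, Jensen's inequality gives
$$c\langle\|\Xi\|^2\rangle+\langle g\rangle\le\log\big(\mathbb Ee^{c\|\Xi\|^2}/\mathcal L\big)\le C\ell,$$
and $\langle g\rangle\ge-\Delta$.

**Tails.** Let $\varphi(z)\in[0,1]$ be a smooth cutoff that vanishes for $\|z\|\le A$, equals one for $\|z\|\ge2A$, and has $|z\cdot\nabla\varphi|\le C$. Integrating $\operatorname{div}(z\varphi e^{-g-V})$ yields
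$$\langle\varphi\,Z\cdot\nabla V\rangle\le\langle r\varphi+Z\cdot\nabla\varphi\rangle+\Delta .$$
By (11) and Markov's inequality,
$$\langle\|Z\|^2\mathbf 1_{\|Z\|>2A}\rangle\le C\langle\mathbf 1_{\|Z\|>A}\rangle+C\Delta\le C(A^{-2}+\Delta).$$
Now (12) follows from (4) and $|z_i\partial_iV|\le C|z_i|(1+\|z\|)$. ∎

### A.4 Every principal plane grows at the same rate

**Lemma A.4.** *For every $i$, $Q_i'\ge c\,\ell^{-dr/2}-C\Delta$.*

*Proof.* We always have $Q_i'\ge\langle Z_i\partial_iF\rangle-\Delta\ge-\Delta$, so we may assume $\Delta\le1$. Choosing $A$ large in (12) gives a constant $\delta_0>0$ for which the claim holds whenever $\langle|Z_i|\rangle\le2\delta_0$. Assume therefore that $\langle|Z_i|\rangle>2\delta_0$.

**A set of substantial residual mass.** By (11) and the Paley–Zygmund inequality, $\{|Z_i|\ge\delta_0\}$ has residual probability at least $c$. By Markov's inequality, for a large constant $\Lambda$, so does
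$$\mathcal A=\big\{|z_i|\ge\delta_0,\ \ \|z\|\le\Lambda,\ \ F\le\Lambda,\ \ H\le\Lambda,\ \ \|\xi\|\le\Lambda\sqrt\ell\,\big\}.$$

**A lower bound on $F$.** Consider the neurons with $\|w_0-\varepsilon n_{-,i}\|\le c_1\ell^{-1/2}$, where $c_1$ is a small constant. They have probability at least $c\,\ell^{-d/2}$. By Lemma A.2 and (7), at all times they satisfy
$$\|\beta\|\le c_1\ell^{-1/2},\qquad\rho\ge|a_i|\ge\tfrac12\varepsilon\sin\theta_i .$$
Hence (9) gives $F\ge\psi:=c\,\ell^{-d/2}$ whenever $|z_i|\ge\delta_0$ and $\|\xi\|\le\Lambda\sqrt\ell$.

**Shrinking the other coordinates.** Multiply every $z_j$ with $j\ne i$ by $\lambda=\psi/(2\Lambda)\le1$, and let $\mathcal A^*$ be the image of $\mathcal A$. On $\mathcal A^*$ we still have $\psi\le F\le\Lambda$. Convexity gives $F(\xi,z^{(i)})\le\lambda\Lambda=\psi/2$ there. By (8), $z_i\partial_iF\ge\psi/2$ on $\mathcal A^*$.

The residual density with respect to $\operatorname{Law}(\Xi)\otimes dz$ is $e^{-F+H-V}/\mathcal L$. It is at most $C/\mathcal L$ on $\mathcal A$ and at least $c/\mathcal L$ on $\mathcal A^*$. So $\mathcal A^*$ has residual probability at least $c\lambda^{r-1}$. Since $z_i\partial_iF\ge0$ everywhere, $\langle Z_i\partial_iF\rangle\ge c\psi^r$. ∎

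**Proposition A.5.** *For every $i$, $Q_i=\tau+O(\tau^{3/4})$.*

*Proof.* Lemmas A.3 and A.4 give $Q_i\ge c\tau\ell^{-dr/2}$ for large $\tau$. Since $a=Dh+\Gamma b$ and $\|b\|\le\varepsilon$,
$$\mathbf E_+\rho|a_i|\ge\mathbf E_+a_i^2\ge cQ_i-C .$$
Thus (9) implies, for large $\tau$,
$$F(\xi,z)\ge cQ_i|z_i|-C\sqrt\tau\,\|\xi\|.\tag{13}$$

When $\Delta\le1$, averaging (13) and using (11) gives
$$\langle|Z_i|\rangle\le C\tau^{-1/2}\ell^{(dr+1)/2}.$$
Taking $A=\tau^{1/8}$ in (12) then yields
$$|Q_i'-1|\le C(\tau^{-1/4}+\Delta).$$
When $\Delta>1$, the same bound follows directly from (4) and (11). Integrate, using $\int_1^\tau\Delta\le C\sqrt\tau$. ∎

### A.5 Proofs of Theorem 3.1 and Corollary 3.4

*Proof of Theorem 3.1.* **Fitting.** The bound on $\tau$ is in Lemma A.3. By (7), $H\le C\sqrt\tau\|z\|$. Combining this with (13) and Proposition A.5 gives, for large $\tau$,
$$g\ge c\tau\|z\|-C\sqrt\tau\|\xi\|,\qquad g\ge-C\sqrt\tau\|z\|.\tag{14}$$
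Take $C_1$ large. Where $\|z\|\ge C_1\|\xi\|/\sqrt\tau$, we have $g\ge c\tau\|z\|/2$, and this region contributes $O(\tau^{-r})$ to the loss. Elsewhere $g\ge-C\|\xi\|$, and by (1) the contribution is at most $C\tau^{-r/2}\,\mathbb E[\|\Xi\|^re^{C\|\Xi\|}]$. This proves part 2.

**Projectors.** The symmetries $J_i$ give $\mathbf E_+h_ih_j=0$ for $i\ne j$. Also $\mathbf E_+h_i^2=Q_i+O(1)$. All entries of $G_+$ involving $\beta$ or $b$ are $O(\sqrt\tau)$. This proves the formula for $G_+$.

Next, $w\cdot x=h\cdot\pi_-x+O(\|x\|)$, and $h$ has the same law as $-h$. Hence
$$\mathbf E_+\sigma(w\cdot x)^2=\tfrac12\mathbf E_+(h\cdot\pi_-x)^2+O(\sqrt\tau\|x\|^2).$$
The symmetry $M$ gives the statements for negative neurons.

**Output.** Let $\bar\mu_t$ be the probability law of $\widehat h$ weighted by $\|h\|^2$, and set
$$\nu_t(\zeta)=\frac r{2\alpha_r}\int|\omega\cdot\zeta|\,d\bar\mu_t(\omega).$$
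This function has spherical mean one, and part 3 makes it a norm for large $t$. Since $|\rho-\|h\||\le\varepsilon$,
$$\mathbf E_+\rho\,\sigma(w\cdot x)=\tfrac12\mathbf E_+\|h\|\,|h\cdot\pi_-x|+O(\sqrt\tau\|x\|)=\alpha_r\tau\,\nu_t(\pi_-x)+O(\tau^{3/4}\|x\|).$$
Subtracting the mirrored term gives the expansion of $f_t$.

Now let $\zeta$ be a standard Gaussian in $\mathbb R^r$, and let $\omega,\omega'$ be unit vectors with $k=\omega\cdot\omega'$. Then
$$\tfrac\pi2\,\mathbb E|\omega\cdot\zeta||\omega'\cdot\zeta|=\sqrt{1-k^2}+k\arcsin k\le1+(\tfrac\pi2-1)k^2,$$
because the middle expression is a power series in $k^2$ with nonnegative coefficients. By part 3, $\iint k^2\,d\bar\mu_t\,d\bar\mu_t\to1/r$. Using $(2\alpha_r/r)\,\mathbb E\|\zeta\|=\sqrt{2/\pi}$, we obtain
$$r\int\nu_t^2\,d\omega=\mathbb E\nu_t(\zeta)^2\le(\mathbb E\|\zeta\|)^2\Big(1+\frac{\pi/2-1}r\Big)+o(1).$$
Finally, $\operatorname{Cov}(\|\zeta\|,\|\zeta\|^2)=\mathbb E\|\zeta\|$ and $\operatorname{Var}\|\zeta\|^2=2r$. Cauchy–Schwarz therefore gives $(\mathbb E\|\zeta\|)^2\le2r^2/(2r+1)$. Thus
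$$\limsup_{t\to\infty}\int\nu_t^2\,d\omega\le1+\frac{\pi-3}{2r+1}.\qquad∎$$

*Proof of Corollary 3.4.* The constants above are uniform over symmetric trajectories. By Theorem 3.1 and Lemma A.1, for large $T$ and small $\eta_0$, infinite-width gradient descent satisfies both conclusions with $\delta/2$ in place of $\delta$.

Its update is continuous at every neuron with $a\ne0$ and $b\ne0$. From such a neuron, at most two values of the next step lead to $a=0$ or $b=0$. By induction and Fubini's theorem, for almost every schedule, almost every neuron avoids these sets at all $k$ steps.

Fix such a schedule, and couple each finite-width neuron to the infinite-width neuron with the same initial value. We show by induction on the step that the weights are bounded with probability tending to one, and that the average distance between coupled neurons tends to zero in probability.

These properties at one step imply that $f$ converges uniformly on the unit sphere. The uniform law of large numbers over half-spaces then makes the empirical update converge to the population update, uniformly over bounded weights. The population update is bounded on bounded sets and continuous at almost every infinite-width neuron, so both properties hold at the next step. The loss and the Gram matrices therefore converge. ∎

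## B PROOFS SPECIFIC TO DISJOINT SUBSPACES

Here $\Xi=0$. Thus $\beta$ is constant, and we drop it from the arguments of $R$.

### B.1 Rates and finite-time alignment

By (14), $c\tau\|z\|\le g\le C\tau\|z\|$ for large $\tau$. Hence $\mathcal L=\Theta(\tau^{-r})$, and $\dot\tau=2\mathcal L$ gives part 2 of Theorem 3.2. Also
$$\varrho(t):=\min_{\|e\|=1}R(e)\ge c\tau^{-r-1},$$
so $\int^\infty\varrho\,dt=\infty$.

Since $R(\Gamma z)\le\gamma R(z)$, the computation in (6), applied to both $a$ and $b$, gives
$$\frac d{dt}\|a\|\ge(1-\gamma)\rho\varrho\quad(a\ne0),\qquad\frac d{dt}\|b\|\le-(1-\gamma)\rho\varrho\quad(b\ne0).\tag{15}$$
Almost surely $a(0)\ne0$, and always $\rho\ge\max(\|a\|,\|b\|)$. So while $b\ne0$,
$$\frac d{dt}\arctan\frac{\|a\|}{\|b\|}\ge(1-\gamma)\varrho .$$
Thus $b=0$ once $(1-\gamma)\int_0^t\varrho\ge\pi/2$, and it stays zero by Lemma A.2. This proves part 1. Equation (15) also gives $\|a\|\ge c$ for $t\ge1$, uniformly over neurons.

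### B.2 The tail variational problem

Let $s=\log\tau$. After alignment, define a measure on $\mathbb S^{r-1}$ by
$$\int\varphi\,d\mu_s=\tau^{-1}\mathbf E_+\big[\rho\|h\|\varphi(\widehat h)\big].$$
Its total mass $|\mu_s|$ tends to $r$. For a measure $\mu$ whose support spans $\mathbb R^r$, put
$$B_\mu(\zeta)=\tfrac12\int|\omega\cdot\zeta|\,d\mu,\qquad\Psi(\mu)=\int e^{-B_\mu}d\zeta,\qquad\phi_\mu(h)=\frac1{2\Psi(\mu)}\int|h\cdot\zeta|\,e^{-B_\mu}d\zeta .$$
Then $g(z)=B_{\mu_s}(\tau Dz)$. On the sphere, $B_{\mu_s}=\alpha_r\nu_t+O(\tau^{-1/4})$, and $c\le B_{\mu_s}\le C$ for large $s$. Within these bounds, $\phi_\mu$ is a Lipschitz function of $B_\mu$ from $C^0$ to $C^1$.

Call $\mu$ *stationary* if $\phi_\mu=1$ and $\nabla_{\mathbb S}\phi_\mu=0$ on its support.

**Lemma B.1.** *Every weak limit point of $\mu_s$ is stationary.*

*Proof.* The density $e^{-V}$ is Lipschitz and positive at zero. Substituting $\zeta=\tau Dz$ in $\dot h=\rho D\nabla R(Dh)$ gives
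$$\frac{dh}{ds}=\frac\rho2\big(\nabla\phi_{\mu_s}(h)+O(\tau^{-1})\big).$$
Since $\phi_{\mu_s}\ge c$ on the sphere, $\|h\|\ge ce^{cs}$ uniformly over neurons. Hence $\rho/\|h\|=1+O(e^{-cs})$, and
$$\frac{d\widehat h}{ds}=\tfrac12\nabla_{\mathbb S}\phi_{\mu_s}(\widehat h)+O(e^{-cs}),\qquad\frac d{ds}\log\frac{\rho\|h\|}\tau=\phi_{\mu_s}(\widehat h)-1+O(e^{-cs}).\tag{16}$$

The first variation of $\log\Psi(\mu)+|\mu|$ is $1-\phi_\mu$. Differentiating under the integrals gives
$$\frac d{ds}\big(\log\Psi(\mu_s)+|\mu_s|\big)=-\int\Big[\tfrac12\|\nabla_{\mathbb S}\phi_{\mu_s}\|^2+(\phi_{\mu_s}-1)^2\Big]d\mu_s+O(e^{-cs}).$$
The differentiated quantity is bounded, so the integral on the right is integrable in $s$. That integral is a weakly continuous function of $\mu_s$ on a compact set of measures. By (16), $s\mapsto\mu_s$ is uniformly continuous. The integral therefore tends to zero, and it vanishes at every limit point. ∎

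### B.3 Identification of a limit

Alignment collapses the neuron distribution onto a lower-dimensional set. We first check that no normal direction is lost.

**Lemma B.2.** *At every time $t_0$ after alignment, the law of $\widehat h$ has full support.*

*Proof.* On $[0,t_0]$, $e^{-g-V}$ is bounded by a multiple of a Gaussian density. Integrating over the wedges where two activations differ gives
$$\|\nabla R(a)-\nabla R(\bar a)\|\le C\|a-\bar a\|/\|\bar a\|\qquad(a,\bar a\ne0).\tag{17}$$
Constants in this proof may depend on $t_0$.

Solve the homogeneous equation $\dot{\bar h}=\|\bar h\|D\nabla R(D\bar h)$ backward from any prescribed direction at $t_0$, and rescale so that $\|\bar h(0)\|=\varepsilon$. The path $\bar w=\sum_i\bar h_in_{-,i}$ solves (3) with $\bar b=0$ and $\bar q=\Gamma\bar p$. This choice is admissible: $\Gamma\bar p\cdot z\le R(\Gamma z)\le R(z)$ for all $z$, so $\bar q\in\partial R(0)$.

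For an actual neuron $w$,
$$\frac12\frac d{dt}\|w-\bar w\|^2=(a-\bar a)\cdot(\rho p-\bar\rho\bar p)-(b-\bar b)\cdot(\rho q-\bar\rho\bar q)\le C\|w-\bar w\|^2 .$$
We used (17), boundedness of subgradients, and the monotonicity $(b-\bar b)\cdot(q-\bar q)\ge0$. By Gronwall's inequality, neurons starting near $\bar w(0)$ end near $\bar w(t_0)$. They have positive probability. ∎

**Lemma B.3.** *Suppose $B_{\mu_s}\to B$ uniformly on the sphere, and let $\phi$ be the potential determined by $B$. Assume either that $\phi$ has finitely many critical values on the sphere, or that $\int^\infty\|B_{\mu_s}-B\|_\infty^2\,ds<\infty$. Then $B=\alpha_r\|\cdot\|$.*

*Proof.* Suppose $\max\phi>1$. Choose $\lambda\in(1,\max\phi)$, taking a regular value in the first case. Put $\epsilon_s=\|B_{\mu_s}-B\|_\infty+e^{-cs}$. By (16),
$$\frac d{ds}\phi(\widehat h)\ge\tfrac12\|\nabla_{\mathbb S}\phi\|^2-C\epsilon_s\|\nabla_{\mathbb S}\phi\|.$$
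In the first case, the right side is positive on $\{\phi=\lambda\}$ for large $s$. In the second, it is at least $-C\epsilon_s^2$, which is integrable.

In both cases, a neuron with $\phi(\widehat h)>(\lambda+\max\phi)/2$ at a sufficiently late time stays above level $\lambda$ forever. Lemma B.2 gives such neurons positive probability. By (16), their contribution to $|\mu_s|$ grows exponentially. This contradicts $|\mu_s|\to r$, so $\phi\le1$.

Let $\mu$ be a limit point and $\mu'$ any rotation of it. Since $\Psi$ is rotation invariant, Jensen's inequality gives
$$1=\frac1{\Psi(\mu)}\int e^{B_\mu-B_{\mu'}}e^{-B_\mu}d\zeta\ge\exp\Big(\int\phi\,d\mu-\int\phi\,d\mu'\Big)\ge1 .$$
The last step uses $\phi=1$ on the support of $\mu$ and $\phi\le1$ everywhere. Equality forces $B_\mu-B_{\mu'}$ to be constant, hence zero. So $B$ is radial, and its spherical mean is $\alpha_r$. ∎

Since $s=\Theta(\log t)$, the rate condition in Theorem 3.2 implies the second hypothesis of Lemma B.3. This proves the claim for $r\ge3$. The case $r=1$ follows from Theorem 3.1.

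### B.4 Two arbitrary planes

**Lemma B.4.** *Let $r=2$, and let $\mu$ be even and stationary. Either $B_\mu$ is radial, or the support of $\mu$ is the vertex set of a regular polygon, which determines $B_\mu$ up to scale. In both cases $\phi_\mu$ has finitely many critical values.*

*Proof.* Parametrize the circle by an angle, and let $\widetilde B$ be $B_\mu$ rotated by $\pi/2$. In polar coordinates, $\phi=\phi_\mu$ is a multiple of the convolution of $|\cos|$ with $B_\mu^{-3}$. Hence $\phi\in C^2$ and
$$\phi''+\phi=\lambda\widetilde B^{-3}$$
for a constant $\lambda>0$. If $\mu$ has full support, then $\phi\equiv1$ and $B_\mu$ is radial.

Otherwise, consider a gap in the support. On its closure, $\widetilde B=A\cos x$ for a shifted angle $x$ with $|x|<\pi/2$. Solving the differential equation gives
$$\phi=k\sec x+k_1\cos x+k_2\sin x,\qquad k=\lambda/(2A^3).$$
With $u=\tan x$, the function $(\phi-1)\sec x$ equals
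$$P(u)=k(1+u^2)-\sqrt{1+u^2}+k_1+k_2u .$$

By stationarity, $P$ has double zeros at the endpoints $u_1<u_2$. The even function $P''=2k-(1+u^2)^{-3/2}$ has at most two zeros, counted with multiplicity. Rolle's theorem places two distinct zeros of $P''$ between $u_1$ and $u_2$, so $u_1<0<u_2$.

Rolle's theorem also shows that $P$ has at most four real zeros, counted with multiplicity. Since $P\to+\infty$ at both ends, $P\ge0$ on $\mathbb R$. Now $0\le P(-u_j)=-2k_2u_j$ for both $j$, which forces $k_2=0$.

The equations $P'(u_j)=0$ then show that the gap is $|x|<\alpha$, where $\cos\alpha=\lambda/A^3$. At each endpoint,
$$\phi''=\sec^2\alpha-1=\tan^2\alpha>0 .$$
The endpoints are therefore isolated points of the support. Continuity of $\phi''$ gives the adjacent gaps the same $\alpha$, and hence the same $A$. Repeating around the circle gives a regular polygon. The explicit formula for $\phi$ has finitely many critical values. ∎

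Every limit point of $\mu_s$ is stationary, has mass two, and is invariant under the coordinate reflections. For each number of vertices, only finitely many regular polygons have these symmetries. The limit set of $B_{\mu_s}$ is therefore countable.

It is also connected, because it is the limit set of a continuous precompact curve. So it is a single point, and Lemma B.3 identifies that point as $\alpha_2\|\cdot\|$. This completes the proof of Theorem 3.2. ∎

## C PROOF OF THEOREM 3.3

### C.1 Early features

Constants in this subsection do not depend on $\varepsilon$. We have $\dot Q=2\,\mathbb E[ge^{-g}]\le CQ$, so $|g(z)|=O(\varepsilon^2)\|z\|$ on bounded time intervals.

As in Lemma A.1, the laws of the paths $w/\varepsilon$ are precompact as $\varepsilon\to0$. Every limit solves (3) with $R(a)=\lambda\|a\|$, where $\lambda=(2\pi)^{-1/2}$. By the argument of Section B.1, these limits are aligned after a fixed time $T_0$. From then on,
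$$\dot h=\lambda\rho\,\frac{D^2h}{\|Dh\|},\qquad\|h\|\ge ce^{ct},\qquad1\le\frac\rho{\|h\|}\le1+Ce^{-ct}.$$

Let $h^\perp=(0,h_2,\dots,h_r)$. When $h^\perp\ne0$, put $k=\|Dh^\perp\|/\|h^\perp\|\le\sin\theta_2$. Then $\|Dh\|\ge k\|h\|$, so
$$\frac d{dt}\log\|h^\perp\|=\frac{\lambda\rho k^2}{\|Dh\|}\le\lambda\sin\theta_2\,\frac\rho{\|h\|}.$$
Thus $\|h^\perp\|\le Ce^{\lambda t\sin\theta_2}$ for all neurons.

A fixed positive fraction of neurons start with $|a_1|-|b_1|\ge c$. By (7), they have $|h_1(T_0)|\ge c$. For these neurons, $h^\perp/h_1$ decays exponentially, because $\theta_1>\theta_2$. Consequently $|h_1|\ge ce^{\lambda t\sin\theta_1}$.

It follows that $\mathbf E_+h_1^2/\mathbf E_+\rho^2\to1$, uniformly over the limit laws. This proves part 1.

### C.2 Failure of realignment

**The network.** Put $e_+=e_1$ and $e_-=(e_1+e_2)/\sqrt2$. Let $\mathcal O_y$ be the orbit of $e_y$ under signed permutations. For each $e\in\mathcal O_y$, take one neuron with
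$$w=\varepsilon\sum_ie^{(i)}n_{-y,i},\qquad v=y\varepsilon,$$
where $e^{(i)}$ is the $i$th coordinate of $e$. There are $2r^2$ neurons, and each group is a tight frame of its normal space.

Signed permutations act orthogonally on the principal planes, preserve the loss, and permute these neurons. Take a Clarke flow of the loss restricted to the subspace of parameters fixed by this action. Its subgradients are orthogonal projections of full subgradients. These projections are group averages, so they are themselves full subgradients. We thus have a Clarke trajectory of the full loss. It exists for all time because the squared parameter norm grows at most linearly.

Each neuron stays fixed by its stabilizer. Hence the neuron labeled by $e$ has both $a$ and $b$ parallel to $e$. Write
$$g_y(z)=yf\Big(\sum_iz_iu_{y,i}\Big),\qquad R_y(e)=\mathbb E\big[e^{-g_y(Z)}\sigma(e\cdot Z)\big],$$
and let $\|z\|_y$ be the average of $\sigma(e\cdot z)$ over $e\in\mathcal O_y$. By symmetry,
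$$R_y(e_{y'})=\mathbb E\big[e^{-g_y(Z)}\|Z\|_{y'}\big].$$

**Consequences of realignment.** Suppose all neuron directions converge to their normal spaces. Constants may now depend on the trajectory. Let $\rho_y$ be the common norm of the neurons of sign $y$, and let $h_y\sim\rho_y$ be the length of their normal component. For large $t$,
$$\dot h_y=\rho_y\sin\theta\,R_y(e_y),\qquad g_y(z)=(k_y+o(1))\,h_y^2\|z\|_y-o(h_{-y}^2)\|z\|,\tag{18}$$
where $k_y>0$ and the subtracted term is nonnegative.

If $h_y\ge h_{-y}$, then
$$R_y(e_y)\le Ch_y^{-2r-2},\qquad R_{-y}(e_{-y})\ge ch_{-y}^{-2r-2}.$$
So $h_y/h_{-y}$ decreases whenever it is large, and the two lengths remain comparable. They diverge, since otherwise their derivatives would stay bounded away from zero.

Therefore $g_y=(k_y+o(1))h_y^2\|\cdot\|_y$. Rescaling the Gaussian integral shows that $h_y^{2r+2}R_y(e_y)$ tends to a positive constant. Integrating (18) gives, for both signs,
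$$R_y(e_y)\sim\frac1{2(r+1)\,t\sin\theta}.$$
The same rescaling gives
$$\frac{R_-(e_+)}{R_-(e_-)}\longrightarrow\frac{\int\|z\|_+\,e^{-\|z\|_-}dz}{\int\|z\|_-\,e^{-\|z\|_-}dz}.\tag{19}$$

**Computing the ratio.** Let $W=\sum_{i<j}\max(|z_i|,|z_j|)$. Then
$$\|z\|_+=\frac1{2r}\sum_i|z_i|,\qquad\|z\|_-=\frac W{\sqrt2\,r(r-1)}.$$
By homogeneity, we may compute (19) under the probability density proportional to $e^{-W}$.

Sort the $|z_i|$ in decreasing order and append a zero. Let $d_1,\dots,d_r$ be the successive gaps. Then
$$W=\sum_l\tfrac12l(2r-l-1)\,d_l,\qquad\sum_i|z_i|=\sum_ll\,d_l .$$
The gaps are therefore independent exponential variables, and
$$\mathbb EW=r,\qquad\mathbb E\sum_i|z_i|=2\sum_{j=r-1}^{2r-2}\frac1j .$$
The ratio in (19) equals $\kappa_r$.

**The contradiction.** Consider the positive neuron in the first principal plane whose normal coordinate is eventually positive. For large $t$,
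$$\dot b_1\ge\rho_+\big(\cos\theta\,R_+(e_+)-R_-(e_+)\big)=\frac{\cos\theta-\kappa_r+o(1)}{\sin\theta}\,\dot h_+ .$$
Since $h_+\to\infty$,
$$\liminf_{t\to\infty}\frac{b_1}{h_+}\ge\frac{\cos\theta-\kappa_r}{\sin\theta}>0 .$$
This contradicts convergence of that neuron's direction to $N_-$, and proves part 2. ∎
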